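# Limits to the Regularity of the Value Function under a Quantile Hedging Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouveret (2018) characterized the value function $V$ of a portfolio problem under a quantile hedging constraint as a viscosity solution of a Hamilton-Jacobi-Bellman equation, and left open the existence of regular solutions. We examine how far this characterization can be upgraded. We work in complete diffusion markets without price impact, for a class of smooth utilities that contains the power utilities. We first prove that, at almost every wealth level, the cost of the constraint is at least cubic in the excess of the required probability over the unconstrained one. We also show that $V$ is never of class $C^3$ for a non-zero benchmark. We then consider coefficients that are analytic, with bounded derivatives, in the log-prices. For these, $V$ is a classical solution for every Lipschitz benchmark if and only if the state price deflator is path dependent, and the cubic order is then attained. Finally, for a straddle in the Black-Scholes model with $0<\mu<\sigma^2$ and utility $y^m/m$, $0<m<1$, the function $V$ is a classical solution if and only if $m\le 1-\mu/\sigma^2$, although the quantile hedging price is smooth and strictly convex.

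**Keywords:** Quantile Hedging Constraints; Classical Solutions; Free Boundary; Hypoellipticity.

*AMS Subject Classification:* Primary, 93E20, 35B65; Secondary, 35H10, 91G10.

# 1 Introduction

Let $W$ be a $d$-dimensional Brownian motion, and let $(t,x,y)\in[0,T)\times\mathcal O\times(0,\infty)$ with $\mathcal O:=(0,\infty)^d$. The asset prices $X$ and the wealth $Y$ start from $(x,y)$ at time $t$ and follow

$$dX_s=\operatorname{diag}[X_s]\big(\mu(X_s)ds+\sigma(X_s)dW_s\big),\qquad dY_s=Y_s\,\nu_s^\top\big(\mu(X_s)ds+\sigma(X_s)dW_s\big). \tag{1.1}$$

Here $\sigma$ is scalar, and $\nu$ ranges over the set $\mathcal U$ of square integrable, progressively measurable, $\mathbb R^d$-valued processes. A manager with utility $f$ must reach a benchmark $g$ with probability at least $p$. Her value function is

$$V(t,x,y,p):=\sup\big\{\mathbb E[f(Y_T)]:\ \nu\in\mathcal U,\ \mathbb P[Y_T\ge g(X_T)]\ge p\big\}, \tag{1.2}$$

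with $\sup\emptyset=-\infty$. We write $V_2(t,x,y):=V(t,x,y,0)$ for the unconstrained value. The quantile hedging price $v(t,x,p)$ is the infimum of the wealth levels from which the constraint can be met, and $p_{\min}(t,x):=\sup\{p:v(t,x,p)=0\}$.

Bouveret (2018), building on Bouchard et al. (2009, 2010), treats $p$ as the initial value of a controlled martingale $P$. Under the standing assumptions of that paper, which include the smoothness of $v$, the function $V$ is a viscosity solution of

$$\sup_{(u,a)\in\mathbb R^{2d}}\mathcal L^{u,a}V=0\quad\text{on}\quad \mathcal D:=\{t<T,\ p_{\min}(t,x)<p<1,\ y>v(t,x,p)\}. \tag{1.3}$$

Here $\mathcal L^{u,a}$ is the Dynkin operator of $(X,Y,P)$, time derivative included, for $\nu\equiv u$ and $dP=a^\top dW$. The dynamics (1.1) are those for which that paper proves a comparison principle (Assumption 3.1.2 there), and its running example is a straddle in the Black-Scholes model. Its introduction lists the existence of regular solutions as an open question.

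We address this question for the smooth utilities of Standing Assumption 2 below, which include all those with constant positive relative risk aversion. Let $\hat p(t,x,y)$ be the probability that the unconstrained optimal wealth reaches the benchmark. Our results are as follows.

1. **A lower bound (Theorem 3.1).** Let $\mu$ and $\sigma$ be bounded and locally Lipschitz with $\inf\sigma>0$, and let $g$ have polynomial growth. For almost every $y$, one has $V_2-V\ge c\,((p-\hat p)^+)^3$ for some $c>0$ depending on $(t,x,y)$. Moreover $V(t,x,\cdot,\cdot)$ is not of class $C^3$, unless $g(X_T)$ vanishes almost surely. No smoothness of the data removes this obstruction.

2. **A dichotomy (Theorem 3.2).** Suppose in addition that the coefficients are analytic, with bounded derivatives, in $\log x$. If the state price deflator is not a function of $X_T$, then for every Lipschitz benchmark $V$ solves (1.3) classically and $V=V_2-A\,((p-\hat p)^+)^3$, with $A$ smooth and positive. If the deflator is a function of $X_T$, then some smooth benchmark gives $V\notin C^2$.

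3. **An exact threshold in the running example (Theorem 3.3).** Consider the Black-Scholes straddle with $0<\mu<\sigma^2$ and $f(y)=y^m/m$, $0<m<1$. Then $V$ is a classical solution if and only if $m\le1-\mu/\sigma^2$. The price $v$ is smooth and strictly convex in $p$, so the singularities are not inherited from it.

The form of the optimal terminal wealth is known. It was found by Basak & Shapiro (2001) for a constant floor, and by Basak et al. (2006) and Boyle & Tian (2007) for random benchmarks. Kraft & Steffensen (2013) give a dynamic programming treatment in the Black-Scholes model. Section 2 recalls this Lagrangian solution, for which we claim no novelty. The Legendre transform was used to linearize the quantile hedging equation by Bouchard et al. (2009), and to prove smoothness of unconstrained value functions by Bian et al. (2011).

On the PDE side, Bouchard & Nutz (2012) and, recently, Bouchard et al. (2026) and Bayraktar et al. (2026) treat constrained value functions in the viscosity sense. Smoothness is proved or assumed in the last two works for the boundary of the domain, not for the value function. The closest precedent for our dichotomy is Bayraktar et al. (2012), which concerns the price $v$. They observe that the dual equation is degenerate, give an example in which its solution is not smooth, and restore smoothness by adding noise. The conditions for a deflator to be path independent are due to Hodges & Carverhill (1993) and Truman et al. (2012). To our knowledge, neither the obstruction in (1) nor the equivalences in (2) and (3) have appeared before.

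Two difficulties arise. First, the dual equation has $d+1$ state variables but only $d$ sources of noise, and the multiplier of the probability constraint enters it only as a parameter. Second, the dual Hessian blows up as this multiplier tends to zero. We handle both by using the square root of the multiplier as a coordinate, and by converting derivatives in this coordinate into derivatives in the deflator.

Our statements concern the set $\mathcal D$ only. We do not treat price impact, non-smooth utilities or the terminal date.

Section 2 sets out the assumptions and the dual problem. Section 3 contains the three theorems. Two lemmas are proved in the appendices.

**Notations.** The exponential and the logarithm act on vectors componentwise. *Smooth* means $C^\infty$, up to the boundary when there is one. The space $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives. A smooth function on $\mathbb R^n$ is *moderate* if it and each of its derivatives are bounded by $Ce^{C|\cdot|}$, where $C$ may depend on the derivative. If a moderate function is bounded below by $ce^{-C|\cdot|}$, then its square root and its reciprocal are moderate. The positive constants $c$ and $C$ may change from line to line. We denote by $\mathcal D_{t,x}$ the section of $\mathcal D$ at $(t,x)$, and we omit the arguments $(t,x)$ when they are fixed.

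# 2 Problem Statement and Dual Reduction

## 2.1 Problem statement

We work on the Wiener space with the augmented Brownian filtration.

**Standing Assumption 1.** The maps $\mu:\mathcal O\to\mathbb R^d$ and $\sigma:\mathcal O\to\mathbb R$ are bounded and locally Lipschitz, and $\inf\sigma>0$. The benchmark $g:\mathcal O\to[0,\infty)$ is Borel with polynomial growth.

**Standing Assumption 2.** The utility $f$ is smooth on $(0,\infty)$ and $f'>0$. Its relative risk aversion $R(y):=-yf''(y)/f'(y)$ satisfies $\inf R>0$, and $z\mapsto R(e^z)$ belongs to $C_b^\infty$.

The next assumption is in force only where it is mentioned.

**Assumption 2.1.** The map $\xi\mapsto(\mu,\sigma)(e^\xi)$ belongs to $C_b^\infty$.

Fix $t<T$ and $x\in\mathcal O$. With $\theta:=\mu/\sigma$, set

$$L:=-\int_t^T\theta(X_s)^\top dW_s-\frac12\int_t^T|\theta(X_s)|^2ds,\qquad \rho:=e^L,\qquad G:=g(X_T).$$

The variable $\rho$ is the state price deflator. Since the coefficients are bounded, $N:=|\log X_T|+|L|$ has exponential moments of all orders, locally uniformly in $(t,x)$.

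The following standard lemma is proved in Appendix A.

**Lemma 2.1.** *For every $\nu\in\mathcal U$, we have $\mathbb E[\rho Y_T]\le y$. Conversely, let $\zeta>0$ be measurable with respect to the increments of $W$ on $[t,T]$, with $\mathbb E[\rho\zeta]=y$ and $\mathbb E[(\log\zeta)^-]<\infty$. Then $\zeta=Y_T$ for some $\nu\in\mathcal U$.*

Applying it to claims of the form $G\mathbf 1_E+\varepsilon$ gives the formula of Föllmer & Leukert (1999),

$$v(t,x,p)=\min_{\mathbb P[E]\ge p}\mathbb E[\rho G\mathbf 1_E]=\int_0^pQ(u)\,du,\qquad p_{\min}(t,x)=\mathbb P[G=0], \tag{2.1}$$

where $Q$ is the quantile function of $\rho G$. The same claims show that $V>-\infty$ when $y>v$. By (2.1), each section $\mathcal D_{t,x}$ is open. If $g$ is continuous, then $v$ is continuous and $p_{\min}$ is upper semi-continuous for $t<T$, so that $\mathcal D$ is relatively open.

## 2.2 Dual reduction

By Standing Assumption 2, $f'$ is a decreasing bijection of $(0,\infty)$. Let $I$ be its inverse, and let $\tilde f(\lambda):=f(I(\lambda))-\lambda I(\lambda)$. The derivative of $\ell\mapsto\log I(e^\ell)$ is $-1/R(I(e^\ell))$. Hence $J(\ell):=-\frac{d}{d\ell}I(e^\ell)$ is positive, and both $J$ and $1/J$ are moderate.

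At the price $e^\ell$, the loss from holding the wealth $I(e^b)$ instead of the optimal wealth $I(e^\ell)$ is

$$\tilde f(e^\ell)+e^\ell I(e^b)-f(I(e^b))=\int_b^\ell e^u\int_b^uJ(u')\,du'du=\tfrac12(\ell-b)^2\kappa(\ell,b)^2, \tag{2.2}$$

where $\kappa>0$ is defined by

$$\kappa(\ell,b)^2:=2\int_0^1\!\!\int_0^ue^{b+u(\ell-b)}J\big(b+u'(\ell-b)\big)\,du'du .$$

We work with the signed square root $\Sigma(\ell,b):=(\ell-b)\kappa(\ell,b)$. Differentiating (2.2) gives

$$\partial_\ell\Sigma=\frac{e^\ell}{\kappa}\int_0^1J\big(b+u(\ell-b)\big)du>0,\qquad \partial_b\Sigma=-\frac{J(b)}{\kappa}\int_0^1e^{b+u(\ell-b)}du<0. \tag{2.3}$$

Thus $\Sigma$, $1/\kappa$ and $1/\partial_\ell\Sigma$ are moderate. Moreover, $\Sigma\to+\infty$ when $\ell\to+\infty$ with $b$ fixed, and when $b\to-\infty$ with $\ell$ fixed.

Put $\beta:=\log f'(g)$, with $\beta:=+\infty$ on $\{g=0\}$, and set $\Sigma(\ell,+\infty):=-\infty$. The growth of $g$ gives $\beta(e^\xi)\ge-C(1+|\xi|)$. Consequently

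$$|\beta(e^\xi)|\le C(1+|\xi|+|\ell|)\quad\text{whenever}\quad\Sigma(\ell,\beta(e^\xi))\ge0. \tag{2.4}$$

We also record the identity

$$\Sigma(\ell,\beta)^+=\Sigma\big(\ell,\log f'(g\vee I(e^\ell))\big). \tag{2.5}$$

For $\lambda>0$ and $r\ge0$, define

$$S_\lambda:=\Sigma\big(\log\lambda+L,\beta(X_T)\big),\qquad \zeta_{\lambda,r}:=I(\lambda\rho)+\big(G-I(\lambda\rho)\big)\mathbf 1_{\{0<S_\lambda\le r\}}.$$

We have $S_\lambda>0$ exactly when $I(\lambda\rho)<G$. Hence $\zeta_{\lambda,r}\ge I(\lambda\rho)$ and $\{\zeta_{\lambda,r}\ge G\}=\{S_\lambda\le r\}$. The price and the success probability of this claim are

$$\mathcal Y(t,x,\lambda,r):=\mathbb E[\rho\zeta_{\lambda,r}],\qquad \Pi(t,x,\lambda,r):=\mathbb P[S_\lambda\le r],\qquad\Psi:=(\mathcal Y,\Pi).$$

Throughout, $q$ and $r$ are linked by $q=r^2/2$. By (2.2),

$$\max_{w>0}\big\{f(w)-\lambda\rho w+q\mathbf 1_{\{w\ge G\}}\big\}=\tilde f(\lambda\rho)+\big(q-\tfrac12(S_\lambda^+)^2\big)^+, \tag{2.6}$$

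and the maximum is attained at $w=\zeta_{\lambda,r}$. The expectation of (2.6) is the dual value

$$U(t,x,\lambda,q)=U_0(t,x,\lambda)+\int_0^r\Pi(t,x,\lambda,r')\,r'dr',\qquad U_0(t,x,\lambda):=\mathbb E[\tilde f(\lambda\rho)]. \tag{2.7}$$

The map $\lambda\mapsto\mathcal Y(\lambda,0)=-\partial_\lambda U_0$ is a smooth bijection of $(0,\infty)$ with negative derivative. We denote its inverse by $\hat\lambda(t,x,y)$, and set

$$\hat p(t,x,y):=\Pi\big(t,x,\hat\lambda(t,x,y),0\big).$$

**Lemma 2.2.** *Fix $t<T$ and $x\in\mathcal O$.*

*(1) For all $y>0$, $p\in[0,1]$, $\lambda>0$ and $q\ge0$,*

$$V(y,p)\le U(\lambda,q)+\lambda y-qp, \tag{2.8}$$

*with equality when $(y,p)=\Psi(\lambda,r)$.*

*(2) We have $V_2(y)=U_0(\hat\lambda)+\hat\lambda y$, and $V(y,p)=V_2(y)$ for $p\le\hat p$. For $p>\hat p$,*

$$V_2(y)-V(y,p)\ge\int_0^\infty\big(p-\Pi(\hat\lambda,r)\big)^+r\,dr>0. \tag{2.9}$$

*(3) If $p_{\min}<\Pi(\lambda,r)<1$, then $\Psi(\lambda,r)\in\mathcal D_{t,x}$.*

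**Proof.** Take $w=Y_T$ in (2.6) and use the budget inequality to obtain (2.8). By Lemma 2.1, the claim $\zeta_{\lambda,r}$ is attainable from the wealth $\mathcal Y(\lambda,r)$. This gives the case of equality.

The choice $(\lambda,r)=(\hat\lambda,0)$ gives the first two claims of (2). Taking $\lambda=\hat\lambda$ in (2.8), using (2.7) and optimizing over $r$ gives (2.9). The integral is positive because $\Pi$ is right-continuous in $r$.

For (3), the claim $\zeta_{\lambda,r}$ is positive on $\{S_\lambda>r\}$, which has positive probability. Therefore $\mathcal Y>\mathbb E[\rho G\mathbf 1_{\{S_\lambda\le r\}}]\ge v(\Pi)$. $\square$

# 3 Regularity of the Value Function

**Discussion.** The following picture is informal, and the proofs do not rely on it.

*Near $p=\hat p$.* To gain a probability $\varepsilon$, the manager tops up the outcomes that narrowly miss the benchmark. Each top-up has size of order $\varepsilon$. By the first-order condition, it costs utility of order $\varepsilon^2$. The total cost should therefore be of order $\varepsilon^3$. The same mechanism is familiar in public finance as bunching at a tax notch; see Kleven & Waseem (2013).

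*On $\{p>\hat p\}$.* Here the Hessian of $V$ is governed by the density of $S_\lambda$. If $\rho$ is a function of $X_T$, then so is $S_\lambda$, and a local maximum of that function can make the density blow up on one side. If $\rho$ retains some randomness given $X_T$, such singularities are averaged out.

## 3.1 A lower bound on the cost of the constraint

**Theorem 3.1** (Main Result - Lower bound). *Fix $t<T$ and $x\in\mathcal O$ such that $p_{\min}(t,x)<1$.*

*(1) For almost every $y>0$ there is $c>0$ such that*

$$V_2(t,x,y)-V(t,x,y,p)\ge c\,\big((p-\hat p(t,x,y))^+\big)^3\quad\text{for all }p\in[0,1].$$

*(2) The function $V(t,x,\cdot,\cdot)$ is not of class $C^3$ on $\mathcal D_{t,x}$.*

**Proof.** Set $Z:=\beta(X_T)-L$, so that $\{Z=+\infty\}=\{G=0\}$. Let $\ell$ range over a fixed bounded interval. Since $1/\kappa$ is moderate, (2.4) provides a random variable $M=Ce^{CN}\ge1$, independent of the choice of $\ell$ and $r$, such that

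$$\{0<S_{e^\ell}\le r\}\subset\{0<\ell-Z\le rM\}. \tag{3.1}$$

**Step 1.** We prove (1). For $k\ge0$, define a finite measure on $\mathbb R$ and its maximal function by

$$\mathfrak m_k:=\mathbb P\big[Z\in\cdot\,,\ 2^k\le M<2^{k+1}\big],\qquad\mathfrak m_k^*(\ell):=\sup_{h>0}\frac{\mathfrak m_k([\ell-h,\ell+h])}{2h}.$$

The Hardy-Littlewood inequality states that $\operatorname{Leb}\{\mathfrak m_k^*>\delta\}\le C\mathfrak m_k(\mathbb R)/\delta$. Hence each $\mathfrak m_k^*$ is finite almost everywhere, and

$$\sum_k\operatorname{Leb}\{\mathfrak m_k^*>4^{-k}\}\le C\,\mathbb E[M^2]<\infty.$$

By the Borel-Cantelli lemma, $C_\ell:=1+\sum_k2^{k+2}\mathfrak m_k^*(\ell)$ is finite for almost every $\ell$. For such $\ell$, (3.1) yields

$$\Pi(e^\ell,r)-\Pi(e^\ell,0)\le\sum_k\mathfrak m_k\big([\ell-2^{k+1}r,\ell+2^{k+1}r]\big)\le C_\ell\, r\quad\text{for all } r>0.$$

The bounded interval is arbitrary and $\log\hat\lambda$ is a diffeomorphism. This estimate therefore applies to $\ell=\log\hat\lambda(y)$ for almost every $y$. For $p>\hat p$, (2.9) then gives

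$$V_2-V\ge\int_0^\infty(p-\hat p-C_\ell r)^+r\,dr=\frac{(p-\hat p)^3}{6C_\ell^2}.$$

**Step 2.** We prove (2) when $Z$ is not almost surely constant on $\{G>0\}$. Since $\hat p(y)=\mathbb P[Z\ge\log\hat\lambda(y)]$, we have $p_{\min}<\hat p(y)<1$ on a non-empty open interval of wealth levels. Choose $y$ in this interval for which (1) holds. By Lemma 2.2 (3), $(y,\hat p(y))\in\mathcal D_{t,x}$.

The function $V_2(y)-V(y,\cdot)$ vanishes to the left of $\hat p$. If it were $C^3$, it would be $o((p-\hat p)^3)$ to the right of $\hat p$. This contradicts (1).

**Step 3.** Suppose now that $Z$ equals a constant $\ell_0$ almost surely on $\{G>0\}$. Define $y_0$ by $\hat\lambda(y_0)=e^{\ell_0}$. Then $\hat p(y)=1$ for $y\ge y_0$, and $\hat p(y)=p_{\min}$ for $y<y_0$. Fix $p\in(p_{\min},1)$. Since $y_0\ge v(1)>v(p)$, the point $(y_0,p)$ lies in $\mathcal D_{t,x}$.

Take $M$ as in (3.1) for the interval $[\ell_0,\ell_0+1]$, and choose $M_0$ with $\mathbb P[M\ge M_0]\le(p-p_{\min})/2$. Let $y<y_0$ be close to $y_0$, and put $\ell:=\log\hat\lambda(y)$. By (3.1),

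$$p-\Pi(e^\ell,r)\ge\tfrac12(p-p_{\min})\quad\text{for } 0\le r\le(\ell-\ell_0)/M_0 .$$

Hence (2.9) gives $V_2(y)-V(y,p)\ge c(y_0-y)^2$. This difference vanishes for $y\ge y_0$, and $V_2$ is smooth in $y$. So $V(\cdot,p)$ is not even $C^2$ near $y_0$. $\square$

## 3.2 Classical solutions and path dependence of the deflator

The following definition describes a value function that attains the limit set by Theorem 3.1.

**Definition 3.1.** We call $V$ *regular* if the following three properties hold.

- The functions $V_2$ and $\hat p$ are smooth on $[0,T)\times\mathcal O\times(0,\infty)$.
- There is a smooth positive function $A$ on $\mathcal D\cap\{p\ge\hat p\}$ such that
$$V=V_2-A\,\big((p-\hat p)^+\big)^3\quad\text{on }\mathcal D. \tag{3.2}$$
- Equation (1.3) holds at every point of $\mathcal D$, and the supremum is attained.

In particular, a regular $V$ is a classical solution, and its second derivatives are locally Lipschitz.

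### 3.2.1 A criterion for regularity

**Proposition 3.1.** *Let Assumption 2.1 hold and let $g$ be Lipschitz. If $\Pi$ is smooth on $[0,T)\times\mathcal O\times(0,\infty)\times[0,\infty)$, then $V$ is regular. Moreover*

$$A=\frac{1}{6\,\partial_r\Pi(t,x,\hat\lambda,0)^2}\quad\text{on }\mathcal D\cap\{p=\hat p\}. \tag{3.3}$$

**Proof.** The function $U_0$ is the expectation of a moderate function of a diffusion with $C_b^\infty$ coefficients, so it is smooth. Hence $\hat\lambda$, $V_2$ and $\hat p$ are smooth. By (2.7), $U$ is smooth in $(t,x,\lambda,r)$ for $r\ge0$.

By (2.6), the function $\lambda'\mapsto U(\lambda',q)+\lambda'\mathcal Y(\lambda,r)$ is minimal at $\lambda'=\lambda$. Together with (2.7), this gives

$$\mathcal Y=-\partial_\lambda U,\qquad\Pi=\partial_qU. \tag{3.4}$$

**Step 1.** *We show that $\partial_r\Pi>0$ wherever $0<\Pi<1$.* This is a one-sided version of a known positivity argument for densities of scalar Wiener functionals; see Nualart (2006, Section 2.1). Let $\mathbf D$ be the Malliavin derivative. We use the Gaussian inequality

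$$\mathbb E\big|F-\mathbb E[F]\big|\le\sqrt{\pi/2}\;\mathbb E\|\mathbf DF\|,\qquad F\in\mathbb D^{1,2}, \tag{3.5}$$

where $\|\cdot\|$ is the norm of $L^2([0,T];\mathbb R^d)$. It follows from Pisier (1986, Theorem 2.2) by cylindrical approximation.

By (2.5), $S_\lambda^+$ is a locally Lipschitz function of $(\log X_T,L)$. This function and its gradient have at most exponential growth. To see this, use (2.4) and the bound $|\nabla\beta|\le C/g$, and note that $G\ge I(\lambda e^L)$ on $\{S_\lambda>0\}$. The vector $(\log X_T,L)$ belongs to $\mathbb D^{1,n}$ for every $n$. Truncation, mollification and the chain rule therefore give $S_\lambda^+\in\mathbb D^{1,4}$.

Suppose that $\partial_r\Pi(\lambda,r)=0$. Then $\mathbb P[r<S_\lambda\le r+\varepsilon]=O(\varepsilon^2)$. Let $\chi_\varepsilon$ be smooth, equal to $0$ on $(-\infty,r]$ and to $1$ on $[r+\varepsilon,\infty)$, with $0\le\chi_\varepsilon'\le2/\varepsilon$. Hölder's inequality gives

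$$\mathbb E\|\mathbf D\chi_\varepsilon(S_\lambda^+)\|\le\frac C\varepsilon\,\mathbb P[r<S_\lambda\le r+\varepsilon]^{3/4}=O(\varepsilon^{1/2}).$$

Since $\chi_\varepsilon(S_\lambda^+)\to\mathbf 1_{\{S_\lambda>r\}}$, inequality (3.5) forces $\Pi(1-\Pi)=0$.

**Step 2.** *We show that the Jacobian matrix of $\Psi$ in $(\lambda,r)$ is invertible wherever $0<\Pi<1$.* At $r=0$, (2.7) and (3.4) give $\partial_r\mathcal Y=0$. We also have $\partial_\lambda\mathcal Y<0$ and $\partial_r\Pi>0$ there, which settles this case.

Let $r>0$. Choose $\lambda'<\lambda$ and $r'>r$ such that $E:=\{S_{\lambda'}>r'\}$ has positive probability. The expression (2.6) is convex in $(\lambda,q)$, as a supremum of affine functions. On $E$ it equals $\tilde f(\lambda\rho)$ for all nearby parameters, because $S_\lambda$ is non-decreasing in $\lambda$. Thus $U-\mathbb E[\tilde f(\lambda\rho)\mathbf 1_E]$ is convex near $(\lambda,q)$, and

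$$e^\top D^2_{(\lambda,q)}U\,e\ge c\,e_1^2\quad\text{for all }e\in\mathbb R^2.$$

By Step 1, $\partial_{qq}U=\partial_r\Pi/r>0$. The Hessian is therefore positive definite, and (3.4) gives the claim.

**Step 3.** *We show that each $(y,p)\in\mathcal D_{t,x}$ with $p>\hat p$ equals $\Psi(\lambda,r)$ for some $\lambda,r>0$.* Choose $y'<y$ and $p'>p$ with $y'>v(p')$. Then $V(y',p')$ is finite, and (2.8) gives

$$U(\lambda,q)+\lambda y-qp\ge V(y',p')+\lambda(y-y')+q(p'-p).$$

The $\lambda$-derivative of the left-hand side is $y-\mathcal Y(\lambda,r)\le y-\mathcal Y(\lambda,0)$, which is negative for $\lambda<\hat\lambda$. So the left-hand side attains its minimum on $(0,\infty)\times[0,\infty)$.

At a minimizer we have $\mathcal Y=y$ and $\Pi\ge p$, with $\Pi=p$ if $q>0$. The case $q=0$ would give $\lambda=\hat\lambda$ and $\hat p\ge p$, and is excluded.

**Step 4.** *We prove (3.2) and (3.3).* Consider a point of $\mathcal D\cap\{p>\hat p\}$. By Steps 2 and 3, $\Psi$ has a smooth local inverse $(\lambda,r)(t,x,y,p)$ near this point. By Lemma 2.2 (1) and (3.4),

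$$V=U(\lambda,q)+\lambda y-qp,\qquad\partial_pV=-r^2/2. \tag{3.6}$$

Hence $A:=(V_2-V)/(p-\hat p)^3$ is smooth there, and it is positive by (2.9).

Consider next a point of $\mathcal D\cap\{p=\hat p\}$. Extend $\Psi$ smoothly to negative $r$, and invert it near $(\hat\lambda,0)$. On $\{p=\hat p\}$ we have $r=0$. The triangular form of the Jacobian gives $\partial_pr=1/\partial_r\Pi>0$ on this set. Locally, then, $r=(p-\hat p)\varrho$ with $\varrho$ smooth and positive, and (3.6) holds for $p\ge\hat p$. Integrating in $p$ gives (3.2) with

$$A=\frac12\int_0^1u^2\,\varrho\big(t,x,y,\hat p+u(p-\hat p)\big)^2du.$$

This function is smooth and positive up to $p=\hat p$, where it reduces to (3.3).

**Step 5.** *We verify (1.3).* Let $d\Lambda=-\Lambda\,\theta(X)^\top dW$, and let $\mathcal G^{u,a}$ be the Dynkin operator of $(X,Y,P,\Lambda)$. Take a point of $\mathcal D\cap\{p>\hat p\}$ and freeze the corresponding $q$. The function

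$$\Delta(t,x,y,p,\lambda):=U(t,x,\lambda,q)+\lambda y-qp-V(t,x,y,p)$$

is non-negative and vanishes on the graph $(y,p)=\Psi(t,x,\lambda,r)$. On this graph its first derivatives vanish. Its spatial Hessian is positive semi-definite there, and annihilates the vectors tangent to the graph.

The process $U(s,X_s,\Lambda_s,q)$ is a martingale, so $\mathcal G^{u,a}U=0$. A direct computation gives $\mathcal G^{u,a}(\lambda y-qp)=0$. On the graph we thus have

$$-\mathcal L^{u,a}V=\mathcal G^{u,a}\Delta=\frac12\sum_{i=1}^d\varsigma_i^\top D^2\Delta\,\varsigma_i\ge0,$$

where $\varsigma_i$ is the coefficient of $dW^i$ in $d(X,Y,P,\Lambda)$. The $Y$- and $P$-components of $\varsigma_i$ are $y\sigma u_i$ and $a_i$. They can be chosen so that every $\varsigma_i$ is tangent to the graph, and equality then holds.

On $\mathcal D\cap\{p\le\hat p\}$, the functions $V$ and $V_2$ have the same derivatives up to order two. The same argument applies with $q=0$, with $V_2$ in place of $V$, and with the graph $y=\mathcal Y(t,x,\lambda,0)$. $\square$

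**Remark 3.1.** The proposition covers the problem of Basak & Shapiro (2001) with constant coefficients, $\mu\ne0$ and $g\equiv K>0$. Indeed $L$ is then a non-degenerate Gaussian variable, and $\Pi$ is smooth by (2.3). Let $n$ be the density of the unconstrained optimal wealth $I(\hat\lambda\rho)$. A Taylor expansion of (2.2) turns (3.3) into

$$V_2-V\sim\frac{|f''(K)|}{6\,n(K)^2}\,(p-\hat p)^3\quad\text{as }p\downarrow\hat p.$$

### 3.2.2 A criterion for singularity

**Proposition 3.2.** *Fix $t<T$, $x\in\mathcal O$, $\lambda_0>0$, $r_0>0$ and an event $E$. Assume the following.*

*(a) We have $\mathbb P[S_{\lambda_0}=r_0]=0$ and $\mathbb P[S_{\lambda_0}>r_0]>0$. Moreover $\varepsilon^{-1}\mathbb P[r_0-\varepsilon<S_{\lambda_0}\le r_0]\to\infty$ as $\varepsilon\downarrow0$.*

*(b) For each $r>r_0$, we have $S_\lambda\le r$ on $E$ for all $\lambda$ close enough to $\lambda_0$.*

*(c) The functions $\mathbb P[E^c\cap\{S_\lambda>r\}]$ and $\mathbb E[\rho(G-I(\lambda\rho))\mathbf 1_{E^c\cap\{S_\lambda>r\}}]$ are Lipschitz in $(\lambda,r)$ near $(\lambda_0,r_0)$.*

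*Then $\Psi(\lambda_0,r_0)\in\mathcal D_{t,x}$, and $V(t,x,\cdot,\cdot)$ is not $C^2$ on any neighborhood of this point.*

**Proof.** By (a) and Lemma 2.2 (3), the point $w_0:=\Psi(\lambda_0,r_0)$ lies in $\mathcal D_{t,x}$. Condition (a) also makes $\Psi(\lambda_0,\cdot)$ continuous at $r_0$. We have

$$\mathcal Y(\lambda,r)=\mathbb E\big[\rho\,(G\vee I(\lambda\rho))\big]-\mathbb E\big[\rho(G-I(\lambda\rho))\mathbf 1_{\{S_\lambda>r\}}\big],$$

and the first term is locally Lipschitz in $\lambda$. By (b) and (c), there is therefore a single constant $C_0$ with the following property: for each $r>r_0$ close to $r_0$, the map $\Psi$ is $C_0$-Lipschitz on some neighborhood of $(\lambda_0,r)$.

Suppose that $V$ is $C^2$ in $(y,p)$ near $w_0$. By Lemma 2.2 (1),

$$DV(\Psi(\lambda,r))=(\lambda,-r^2/2) \tag{3.7}$$

whenever $\Psi(\lambda,r)$ is close to $w_0$.

Fix a unit vector $e\in\mathbb R^2$ and $r>r_0$ close to $r_0$. The difference quotients of $\Psi$ at $(\lambda_0,r)$ in the direction $e$ have a limit point $e'$ with $|e'|\le C_0$. By (3.7),

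$$D^2V(\Psi(\lambda_0,r))\,e'=(e_1,-re_2).$$

Letting $r\downarrow r_0$ along a subsequence shows that $(e_1,-r_0e_2)$ lies in the range of $D^2V(w_0)$. As $e$ is arbitrary, this matrix is invertible.

Hence $DV$ has a Lipschitz inverse near $w_0$. Then (3.7) gives $\Pi(\lambda_0,r_0)-\Pi(\lambda_0,r_0-\varepsilon)\le C\varepsilon$ for small $\varepsilon$, which contradicts (a). $\square$

### 3.2.3 The dichotomy

Under Assumption 2.1, define for $\xi\in\mathbb R^d$

$$\omega(\xi):=\frac{\mu(e^\xi)}{\sigma(e^\xi)^2},\qquad\mathfrak c(\xi):=\frac{\sigma(e^\xi)^2}{2}\Big(\operatorname{div}\omega+|\omega|^2-\sum_{i=1}^d\omega_i\Big)(\xi).$$

Consider the functions

$$\partial_i\omega_j-\partial_j\omega_i\quad\text{and}\quad\partial_i\mathfrak c,\qquad1\le i,j\le d. \tag{3.8}$$

We introduce two conditions on them.

- **(H)** At each point of $\mathbb R^d$, at least one of the functions (3.8) does not vanish to infinite order.
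- **(PI)** All the functions (3.8) vanish identically.

Under (PI), we have $\omega=\nabla\Phi$ for a smooth function $\Phi$, and $\mathfrak c$ is constant. Itô's formula then gives

$$L=k(t,x)-\Phi(\log X_T),\qquad k(t,x):=\mathfrak c\,(T-t)+\Phi(\log x). \tag{3.9}$$

So the deflator is path independent. Constant coefficients satisfy (PI).

Let $\phi$ be a Borel function on $\mathbb R^d\times\mathbb R$ with at most exponential growth. We write

$$\mathcal T\phi(t,\xi,\ell):=\mathbb E[\phi(\log X_T,\ell+L)],\qquad\text{where }X_t=e^\xi.$$

The next lemma is proved in Appendix B.

**Lemma 3.1.** *Let Assumption 2.1 and (H) hold. Then $\mathcal T\phi$ is smooth on $\{t<T\}$ for every such $\phi$. Moreover $\Pi$ is smooth on $[0,T)\times\mathcal O\times(0,\infty)\times[0,\infty)$.*

**Theorem 3.2** (Main Result - Existence of classical solutions). *Let Assumption 2.1 hold.*

*(1) Under (H), $V$ is regular for every Lipschitz benchmark.*

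*(2) Under (PI), there is a smooth, compactly supported benchmark such that, for every $t<T$ and $x\in\mathcal O$, the function $V(t,x,\cdot,\cdot)$ is not $C^2$ on $\mathcal D_{t,x}$.*

*(3) Suppose that $\mu$ and $\sigma$ are also real analytic. Then $V$ is a classical solution of (1.3) for every Lipschitz benchmark if and only if $\rho$ is not a function of $X_T$. The latter condition holds either for all $(t,x)$ with $t<T$ or for none.*

**Proof.** Part (1) follows from Lemma 3.1 and Proposition 3.1.

**Step 1.** *We construct the benchmark of (2).* Let $\mathcal B_1,\mathcal B_2\subset\mathbb R^d$ be open unit balls with centers $\xi_1,\xi_2$ and disjoint closures. Set

$$s(\xi):=1-|\xi-\xi_1|^{2d}\ \text{ on }\mathcal B_1,\qquad s(\xi):=2\big(1-|\xi-\xi_2|^2\big)\ \text{ on }\mathcal B_2.$$

By (2.3) and the limits stated after it, the equation $\Sigma(-\Phi(\xi),b(\xi))=s(\xi)$ defines a smooth function $b$ on $\mathcal B_1\cup\mathcal B_2$. Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $\mathcal B_1\cup\mathcal B_2$, and equal to $1$ on $\{s\ge1/2\}$. Define

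$$g(e^\xi):=\chi(\xi)\,I(e^{b(\xi)}),$$

extended by zero.

**Step 2.** *We apply Proposition 3.2.* Fix $(t,x)$, and take $\lambda_0:=e^{-k(t,x)}$, $r_0:=1$ and $E:=\{\log X_T\in\mathcal B_1\}$. By (3.9), $S_\lambda^+=s_\lambda(\log X_T)$, where

$$s_\lambda(\xi):=\Sigma\big(\log(\lambda/\lambda_0)-\Phi(\xi),\beta(e^\xi)\big)^+.$$

By (2.5), this function is continuous in $(\lambda,\xi)$ and vanishes outside the support of $\chi$. Moreover $s_{\lambda_0}\le s$ on $\mathcal B_1\cup\mathcal B_2$, with equality on $\{s\ge1/2\}$. By uniform ellipticity, $\log X_T$ has a continuous positive density.

The set $\{s_{\lambda_0}=1\}$ consists of a point and a sphere, and $\{s_{\lambda_0}>1\}$ is a ball. The set $\{1-\varepsilon<s_{\lambda_0}\le1\}$ contains a ball of radius $\varepsilon^{1/(2d)}$, whose probability is at least $c\sqrt\varepsilon$. This proves (a). Condition (b) follows from uniform continuity.

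Finally, $s$ has a non-zero radial derivative on the sphere $\{s=1\}\cap\mathcal B_2$. By the implicit function theorem, for $(\lambda,r)$ near $(\lambda_0,1)$ the set $\{s_\lambda>r\}\cap\mathcal B_2$ is star-shaped about $\xi_2$, and its radial function depends smoothly on $(\lambda,r)$. The density is bounded on $\mathcal B_2$. On $\{\log X_T\in\mathcal B_2\}$, the variable $\rho(G-I(\lambda\rho))$ is bounded and uniformly Lipschitz in $\lambda$ near $\lambda_0$. This proves (c), and hence (2).

**Step 3.** *We prove (3).* An analytic function on $\mathbb R^d$ that vanishes to infinite order at one point vanishes identically. So exactly one of (H) and (PI) holds.

Under (PI), $\rho$ is a function of $X_T$ by (3.9). Under (H), Lemma 3.1 shows that $\ell\mapsto\mathbb P[\ell+L\le\psi(X_T)]$ is continuous for every Borel function $\psi$. Hence $\mathbb P[L=\psi(X_T)]=0$, and $\rho$ is not a function of $X_T$. Parts (1) and (2) now give the result. $\square$

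**Remark 3.2.** Smooth coefficients that are not analytic may satisfy neither (H) nor (PI). Theorem 3.2 does not cover that case.

**Remark 3.3.** In the setting of Theorem 3.2 (1), the smoothness and strict convexity of $v$ on $\{t<T,\ p_{\min}<p<1\}$ are automatic. They are assumed in Bouveret (2018).

Indeed, by Lemma 3.1, both $\mathbb P[\rho G\le z]$ and $\mathbb E[(1-\rho G/z)^+]$ are smooth in $(t,x,z)$ for $z>0$. Step 1 of Proposition 3.1, applied to $\rho G$, shows that the first of these has a positive $z$-derivative wherever it lies in $(0,1)$. So the quantile $Q$ in (2.1) is smooth on this set, with $\partial_pQ>0$. Then $v=pQ-Q\,\mathbb E[(1-\rho G/Q)^+]$ is smooth, and $\partial_{pp}v=\partial_pQ>0$.

## 3.3 The Black-Scholes straddle

The benchmark of Theorem 3.2 (2) was designed to produce a singularity, and its price $v$ need not be smooth. We now show that a singularity also occurs in the example of Bouveret (2018, Remarks 2.6 and 3.8), where $v$ is smooth.

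**Theorem 3.3** (Main Result - Exact threshold). *Let $d=1$, and let $\mu,\sigma$ be constants with $0<\mu<\sigma^2$. Let $g(x)=|x-K|$ with $K>0$, and $f(y)=y^m/m$ with $0<m<1$. Then, for $t<T$, we have $p_{\min}=0$, and $v$ is smooth with $\partial_{pp}v>0$ on $\{0<p<1\}$. Moreover:*

*(1) if $m\le1-\mu/\sigma^2$, then $V$ is regular;*

*(2) if $m>1-\mu/\sigma^2$, then for every $t<T$ and $x>0$ the function $V(t,x,\cdot,\cdot)$ is not $C^2$ on $\mathcal D_{t,x}$.*

**Proof.** Write $\alpha:=\mu/\sigma^2\in(0,1)$, $\gamma:=1-m$ and $\xi_T:=\log X_T$. The variable $\xi_T$ is Gaussian, and its mean and variance are smooth in $(t,x)$. By (3.9), $L=k(t,x)-\alpha\xi_T$. In the formulas below, $g$ stands for $|e^\xi-K|$.

**Step 1.** *The price $v$.* We have $\rho G=e^kh(\xi_T)$ with $h(\xi):=e^{-\alpha\xi}g$, and

$$(\log h)'=-\alpha+\frac{e^\xi}{e^\xi-K}.$$

This derivative is less than $-\alpha$ for $\xi<\log K$, and greater than $1-\alpha$ for $\xi>\log K$. So $h$ is a diffeomorphism from each of the two half-lines onto $(0,\infty)$.

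It follows that $\mathbb P[\rho G\le z]$ and $\mathbb E[\rho G\mathbf 1_{\{\rho G\le z\}}]$ are smooth in $(t,x,z)$ for $z>0$, and that the first has a positive $z$-derivative. The claims on $p_{\min}$ and $v$ follow from (2.1).

**Step 2.** *The failure set.* For the power utility, $\beta=-\gamma\log g$, and (2.2) gives

$$\Sigma(\ell,\beta)=g^{m/2}\,\Sigma(\ell+\gamma\log g,0).$$

Let $\vartheta:[0,\infty)\to[0,\infty)$ be the inverse of $\Sigma(\cdot,0)$. It is smooth, with $\vartheta(0)=0$ and $\vartheta'>0$. Put $\eta:=\log\lambda+k(t,x)$. For $r\ge0$,

$$S_\lambda>r\iff\eta>\Gamma(\xi_T,r),\qquad\Gamma(\xi,r):=\alpha\xi-\gamma\log g+\vartheta(rg^{-m/2}).$$

The function $\Gamma$ tends to $+\infty$ as $\xi\to\log K$, and

$$\partial_\xi\Gamma=\alpha-\frac{e^\xi}{e^\xi-K}\Big(\gamma+\frac m2\,rg^{-m/2}\,\vartheta'(rg^{-m/2})\Big). \tag{3.10}$$

On $(-\infty,\log K)$ we have $\partial_\xi\Gamma>\alpha$, so $\Gamma(\cdot,r)$ maps this half-line onto $\mathbb R$. Hence

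$$\{S_\lambda>r,\ X_T<K\}=\{\xi_T<\xi_-(\eta,r)\}, \tag{3.11}$$

where $\xi_-$ is smooth on $\mathbb R\times[0,\infty)$.

**Step 3.** *The case $\gamma\ge\alpha$.* On $(\log K,\infty)$, (3.10) gives $\partial_\xi\Gamma\le-\gamma Ke^{-\xi}$. Let $\xi_+(\eta,r)$ be the solution of $\Gamma(\xi,r)=\eta$ in this half-line, with $\xi_+:=+\infty$ if there is none. Then

$$1-\Pi=\mathbb P[\xi_T<\xi_-]+\mathbb P[\xi_T>\xi_+].$$

If $\gamma>\alpha$, then $\Gamma\to-\infty$ as $\xi\to\infty$. So $\xi_+$ is finite and smooth, and $\Pi$ is smooth.

If $\gamma=\alpha$, then $\Gamma\to0$ as $\xi\to\infty$. So $\xi_+$ is finite and smooth for $\eta>0$, and infinite for $\eta\le0$. As $\eta\downarrow0$, we have $\xi_+(\eta,r)\ge\xi_+(\eta,0)\to\infty$. Each derivative of $\Gamma$ is bounded for large $\xi$ and bounded $r$. By implicit differentiation, each derivative of $\xi_+$ is therefore $O(e^{C\xi_+})$.

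The Gaussian tail and each of its derivatives are $O(e^{-c\xi_+^2})$, locally uniformly in $(t,x)$. Hence $\mathbb P[\xi_T>\xi_+]$ and all its derivatives in $(t,x,\eta,r)$ tend to zero as $\eta\downarrow0$, locally uniformly. So $\Pi$ is again smooth. In both cases, Proposition 3.1 gives (1).

**Step 4.** *The case $\gamma<\alpha$.* Now $\Gamma(\cdot,0)$ tends to $+\infty$ at both ends of $(\log K,\infty)$. Fix $(t,x)$, and take $\lambda_0$ so large that $\eta$ exceeds the minimum of $\Gamma(\cdot,0)$ on this half-line.

View $S_\lambda$ as a function of $\xi_T\in(\log K,\infty)$. For $\lambda$ near $\lambda_0$, it is positive only inside a fixed compact interval. For $\lambda=\lambda_0$, it attains a positive maximum $r_0$ at some point $\xi_0$. We apply Proposition 3.2 with $E:=\{X_T\ge K\}$.

On each interval where it is positive, this function is analytic and non-constant. Together with (3.11), this gives $\mathbb P[S_{\lambda_0}=r_0]=0$ and $\mathbb P[S_{\lambda_0}>r_0]>0$. Near $\xi_0$ the function is at least $r_0-C(\xi-\xi_0)^2$, so that

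$$\mathbb P[r_0-\varepsilon<S_{\lambda_0}\le r_0]\ge c\sqrt\varepsilon.$$

Thus (a) holds. Condition (b) follows from uniform continuity on the compact interval. By (3.11), the two functions in (c) are Gaussian integrals of sums of exponentials over $(-\infty,\xi_-(\eta,r))$, so they are smooth. This proves (2). $\square$

**Remark 3.4.** Case (1) is the case in which the Merton proportion $\mu/((1-m)\sigma^2)$ is at most one. In this example, then, $V$ is a classical solution exactly when the unconstrained manager does not borrow.

The number $1-\mu/\sigma^2$ is also the supremum of the growth exponents allowed by the comparison principle of Bouveret (2018, Theorem 3.2 and proof of Lemma B.1). We do not claim that comparison fails above it.

**Remark 3.5.** The singularity in case (2) disappears under arbitrarily small changes of the drift. Replace $\mu$ by $\sigma^2(\alpha+\varepsilon/(1+x))$. The limits of $2\mathfrak c/\sigma^2$ at $-\infty$ and at $+\infty$ then differ by $\varepsilon(2\alpha+\varepsilon-1)$. This is non-zero for all small $\varepsilon\ne0$. Since $\mathfrak c$ is analytic, (H) holds, and Theorem 3.2 shows that $V$ is regular for every $m\in(0,1)$.

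# A Proof of the Replication Lemma

Let $\rho_s:=\mathbb E[\rho\,|\,\mathcal F_s]$. For $\nu\in\mathcal U$,

$$d(\rho_sY_s)=\rho_sY_s\big(\sigma(X_s)\nu_s-\theta(X_s)\big)^\top dW_s.$$

This is a non-negative local martingale, which gives the budget inequality.

Conversely, $M_s:=\mathbb E[\rho\zeta\,|\,\mathcal F_s]$ is a positive continuous martingale with $M_t=y$. Write $dM=M\varphi^\top dW$, and let $\tau_n$ be the first time at which $\int_t^\cdot|\varphi_s|^2ds$ reaches $n$, capped at $T$. By Itô's formula and Jensen's inequality,

$$\frac12\,\mathbb E\int_t^{\tau_n}|\varphi_s|^2ds=\log y-\mathbb E[\log M_{\tau_n}]\le\log y-\mathbb E[\log(\rho\zeta)]<\infty.$$

Hence $\nu:=(\varphi+\theta(X))/\sigma(X)$ belongs to $\mathcal U$. The corresponding wealth satisfies $\rho_sY_s=M_s$, so $Y_T=\zeta$. This proves Lemma 2.1. $\square$

# B Proof of the Smoothness of $\Pi$ under (H)

We use the following result of Hörmander (1967, Theorem 1.1). Let $\mathcal V_0,\dots,\mathcal V_d$ be smooth real vector fields on an open set. If these fields and their iterated brackets span the whole space at every point, then every distribution $w$ satisfying $(\sum_{i\ge1}\mathcal V_i^2+\mathcal V_0)w=0$ is smooth.

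The coefficients do not depend on time, so we may work on $\mathcal Q:=(-\infty,T)\times\mathbb R^d\times\mathbb R$.

**Step 1.** *The bracket condition.* Set

$$\mathcal E_i:=\partial_{\xi_i}-\omega_i\partial_\ell\quad(1\le i\le d),\qquad\mathcal E_0:=\partial_t+\mathfrak c\,\partial_\ell.$$

The Dynkin operator of the log-prices and the log-deflator is

$$\mathcal A=\frac{\sigma^2}{2}\sum_{i=1}^d\mathcal E_i^2+\sigma^2\sum_{i=1}^d\big(\omega_i-\tfrac12\big)\mathcal E_i+\mathcal E_0.$$

It has Hörmander's form with $\mathcal V_i=\sigma\mathcal E_i/\sqrt2$ for $i\ge1$. The field $\mathcal V_0$ equals $\mathcal E_0$ plus a smooth combination of $\mathcal E_1,\dots,\mathcal E_d$. Since $\sigma>0$, it suffices to check the bracket condition for $\mathcal E_0,\dots,\mathcal E_d$.

For $i,j\ge1$ and any smooth function $\psi(\xi)$,

$$[\mathcal E_i,\mathcal E_j]=(\partial_j\omega_i-\partial_i\omega_j)\partial_\ell,\qquad[\mathcal E_i,\mathcal E_0]=(\partial_i\mathfrak c)\,\partial_\ell,\qquad[\mathcal E_i,\psi\,\partial_\ell]=(\partial_i\psi)\,\partial_\ell.$$

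By (H), at each point some iterated bracket is a non-zero multiple of $\partial_\ell$. Together with $\mathcal E_0,\dots,\mathcal E_d$, it spans $\mathbb R^{d+2}$.

Let $\mathcal K\subset\mathcal K'$, where $\mathcal K$ is compact and $\mathcal K'$ is open and relatively compact in $\mathcal Q$. The bounded continuous distributional solutions of $\mathcal Aw=0$ on $\mathcal K'$ form a Banach space, and they are all smooth. The closed graph theorem gives

$$\|w\|_{C^n(\mathcal K)}\le C(n,\mathcal K,\mathcal K')\sup_{\mathcal K'}|w|\quad\text{for every }n. \tag{B.1}$$

**Step 2.** *Smoothness of $\mathcal T\phi$.* If $\phi$ is smooth with compact support, then $\mathcal T\phi$ is a smooth solution of $\mathcal Aw=0$, by Kolmogorov's equation.

This property is preserved under pointwise limits of functions that share an exponential bound. Indeed, the corresponding functions $\mathcal T\phi$ converge at every point by dominated convergence. They are locally uniformly bounded, so (B.1) upgrades the convergence to all derivatives. The monotone class theorem, followed by truncation, extends the property to every Borel $\phi$ with at most exponential growth.

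**Step 3.** *Derivatives in $r$.* For a moderate function $h(\ell,b)$ and $r\ge0$, set

$$\phi_{h,r}(\xi,\ell):=h\big(\ell,\beta(e^\xi)\big)\mathbf 1_{\{\Sigma(\ell,\beta(e^\xi))>r\}},\qquad w_h(t,\xi,\ell,r):=\mathcal T\phi_{h,r}(t,\xi,\ell).$$

Here $\phi_{h,r}=0$ where $\beta=+\infty$. By (2.4), $\phi_{h,r}$ has an exponential bound that does not depend on $r\ge0$. By Step 2 and (B.1), every derivative of $w_h$ in $(t,\xi,\ell)$ is bounded on $\mathcal K\times[0,\infty)$, for each compact $\mathcal K\subset\mathcal Q$.

The function $\bar h:=h/\partial_\ell\Sigma$ is moderate. For each fixed $b$ we have, in the sense of distributions in $(\ell,r)$,

$$\partial_r\big(h\mathbf 1_{\{\Sigma>r\}}\big)=(\partial_\ell\bar h)\mathbf 1_{\{\Sigma>r\}}-\partial_\ell\big(\bar h\mathbf 1_{\{\Sigma>r\}}\big).$$

Substitute $(\ell+L,\beta(X_T))$ for $(\ell,b)$ and apply Fubini's theorem. This gives

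$$\partial_rw_h=w_{\partial_\ell\bar h}-\partial_\ell w_{\bar h}$$

in the sense of distributions on $\mathcal Q\times(0,\infty)$.

Let $w_1$ correspond to $h\equiv1$. By induction, every distributional derivative of $w_1$ is a finite linear combination of $(t,\xi,\ell)$-derivatives of functions $w_h$. It is therefore bounded on $\mathcal K\times(0,\infty)$ for each compact $\mathcal K$. By the Sobolev embedding, $w_1$ agrees almost everywhere with a function that is smooth on $\mathcal Q\times[0,\infty)$.

For almost every $r$, the two functions agree on all of $\mathcal Q$, since both are continuous in $(t,\xi,\ell)$. They then agree for every $r\ge0$, since $w_1$ is right-continuous in $r$. Finally,

$$\Pi(t,x,\lambda,r)=1-w_1(t,\log x,\log\lambda,r),$$

which proves Lemma 3.1. $\square$
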